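# Causal Discovery from Nonlinear Time Series under Arbitrary Additive Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The hybrid algorithms of Bystrova et al. (2024) recover the causal graph of a time series when there are no hidden common causes. We remove this assumption for nonlinear additive noise models. The confounders may have any number, distribution and memory. They may be non-stationary, and they may act on both ends of every edge. We require that each variable also receive a private noise, of unknown and arbitrarily small scale, whose characteristic function decays like $\exp(-c|\omega|^\alpha)$ for some $\alpha>1$. Gaussian noise is an example. For all continuous mechanisms of sublinear growth, we recover the exact graph, and the mechanisms up to constants. This fails at $\alpha=1$. For mechanisms of arbitrary growth with nonlinear instantaneous effects, Gaussian private noise and light-tailed confounding, we characterize the identifiable edges. Finally, for sublinear mechanisms, we give a strongly consistent estimator that uses one trajectory and no oracle.

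## 1 Introduction

Time series recorded from a complex system rarely include all of its drivers. Weather acts on many species at once, and user demand acts on many components of an information system. Such drivers persist over time, and little is usually known about their distribution.

Bystrova et al. (2024) introduced two classes of algorithms, NBCB and CBNB, which orient edges with a noise-based method and prune them with a constraint-based method. Their main result (Theorems 1 and 2) states that both classes return the true graph, given perfect conditional independence information. It assumes causal sufficiency, the causal Markov condition, adjacency faithfulness, an identifiable functional model and consistency throughout time. The authors single out causal sufficiency as a key limitation and leave its removal open.

Both parts of a hybrid algorithm break down under general confounding. There may be no conditional independence among the observed variables, and no regression with independent residuals. This paper replaces independence by a property that additive confounding cannot destroy. A variable that contains a private Gaussian term has a density that extends to an entire function of finite order. We show that a variable $A$ can have this smoothness both given $B$ and given $B+h(A)$ only if $h$ is a polynomial. This fact is enough to orient and to prune.

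Our contributions are the following:

- For sublinear mechanisms, we recover the graph and the mechanisms without causal sufficiency, faithfulness, genericity or an assumed identifiability condition (Theorem 1). The exponent in our noise condition is optimal (Proposition 1).
- For mechanisms of arbitrary growth, we give a necessary and sufficient condition for an edge to be identifiable (Theorem 2). Generically, every edge satisfies it (Proposition 2).
- We replace the oracle by a single trajectory, with an error bound that is uniform over the hidden process (Theorem 3).

Our results do not cover every model allowed by Bystrova et al. Linear edges and less smooth noise are excluded. Theorem 2 and Proposition 1 show that identification can fail in both cases once confounding is unrestricted.

Section 2 gives the model and Section 3 reviews related work. Section 4 presents the algorithms and their guarantees. Sections 5 and 6 discuss and conclude. All proofs are in Appendix A.

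## 2 Background

Let $X_t=(X_t^1,\dots,X_t^d)$, $t\in\mathbb Z$, be the observed process, and let $\gamma\ge0$ be a known bound on the temporal lag. We write $X_{s:t}$ for the slices $s,\dots,t$ and $X_{<s}$ for the past before $s$. We consider the dynamic structural causal model

$$X_t^j=f_j(X_t,X_{t-1},\dots,X_{t-\gamma})+\xi_t^j,\qquad j=1,\dots,d,\tag{1}$$

with continuous mechanisms $f_j$. For a node $W=X_t^j$, we write $f_W$ and $\xi_W$ for its mechanism and its noise. There is an edge $V\to W$ when $f_W$ depends on the argument $V$. The resulting graph is assumed acyclic.

Our running example is

$$\begin{aligned}X_t^1&=\tanh(X^1_{t-1})+\sin(X^2_{t-1})+U_t^1+\varepsilon_t^1,\\ X_t^2&=\arctan(X_t^1X^2_{t-1})+U_t^2+\varepsilon_t^2,\end{aligned}$$

where the $\varepsilon_t^j$ are independent Gaussian variables and $U$ is any hidden process independent of them.

### 2.1 Assumptions

The noise terms in (1) need not be independent across series or across time.

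**Assumption 1 (Private noise).** For all $s\le t$ we can write $\xi_{s:t}=U+\varepsilon$, possibly on an extended probability space, where the coordinates of $\varepsilon$ and the pair $(U,X_{<s})$ are mutually independent. For some $c,C>0$ and $\alpha>1$, each coordinate satisfies

$$|\mathbb E\,e^{\mathrm i\omega\varepsilon_W}|\le C\exp(-c|\omega|^\alpha)\qquad\text{for all }\omega\in\mathbb R.\tag{2}$$

The *standard instance* is $\xi_t^j=U_t^j+\varepsilon_t^j$. Here the $\varepsilon_t^j$ are independent and satisfy (2) with common constants, and $(\varepsilon_t)_{t\ge s}$ is independent of $(U,X_{<s})$ for every $s$.

The process $U$ collects the effects of all hidden causes. It must not react to the private noise, but its law is unrestricted. It may be a nonlinear function of any number of hidden series, or a fixed deterministic sequence. Condition (2) holds for nondegenerate Gaussian laws, for stable laws of index greater than one, and for their convolutions with any law.

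We combine Assumption 1 with one of the next two assumptions.

**Assumption 2 (Sublinear mechanisms).** Each $f_j$ is *sublinear*: for every $\delta>0$ there is $C_\delta$ such that $|f_j(x)|\le C_\delta+\delta|x|$ for all $x$.

This holds for all bounded mechanisms, such as those of the running example.

**Assumption 3 (Gaussian private noise, arbitrary growth).** Assumption 1 holds with Gaussian $\varepsilon$. Each $\xi_W$ satisfies $\mathbb E\,e^{a|\xi_W|}<\infty$ for some $a>0$. For each instantaneous edge $V\to W$, the function $f_W$ is non-affine in $V$ for at least one value of its other arguments.

### 2.2 Causal graphs for time series

The *window causal graph* (WCG) is the restriction of the graph of (1) to the slices $t-\gamma,\dots,t$. Merging the past nodes of each series gives the *extended summary causal graph* (ECG). The WCG determines the ECG and the summary causal graph, so we state our results for the WCG.

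**Definition 1 (Redundant edge).** Let $V\to W$ be an edge. Let $\mathbb K$ be the set of children of $V$, other than $W$, that are neither later than $W$ nor descendants of $W$. The edge is *redundant* if there are real numbers $a$ and $(a_K)_{K\in\mathbb K}$ such that

$$f_W-aV-\sum_{K\in\mathbb K}a_Kf_K\quad\text{does not depend on }V.\tag{3}$$

Every linear edge with a constant coefficient is redundant. For another example, take $K=\tanh V+\xi_K$ and $W=\tanh V+\xi_W$ in the same slice. Then $W=K+(\xi_W-\xi_K)$, which no longer mentions $V$. This alternative mechanism is not sublinear, and redundancy plays no role under Assumption 2.

## 3 Related works

### 3.1 Literature review

*Constraint-based approaches* such as tsFCI (Entner and Hoyer, 2010) and LPCMCI (Gerhardus and Runge, 2020) allow hidden confounders. They assume faithfulness and return a partial ancestral graph. When confounding removes all conditional independences, they learn nothing beyond the time order.

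*Linear approaches* identify more by restricting the confounding or by using extra information. Geiger et al. (2015) treat non-Gaussian vector autoregressions with hidden components. Wang and Drton (2023) identify bow-free graphs, in which no edge joins two confounded variables. Hochsprung et al. (2025) identify effects using qualitative knowledge of the graph. Xu et al. (2026) allow bows but use data from several domains.

*Nonlinear noise-based approaches* identify the graph under causal sufficiency (Peters et al., 2013, 2014). With confounders, Maeda and Shimizu (2021) leave confounded pairs undetermined, and Ashman et al. (2023) assume a bow-free graph. The closest result we know is that of Li, Shen and Pan (2024) for non-temporal data. They allow bows and identify sublinear mechanisms when both the private noise and the confounders are Gaussian. We take Assumption 2 from their work. Theorem 1 removes every condition on the law of the confounders, so it strengthens their identifiability result even when $\gamma=0$.

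*Regime-switching approaches* allow a persistent hidden variable to change the mechanisms (Balsells-Rodas et al., 2026; Hulsman et al., 2026). That variable takes finitely many values, and the noise is Gaussian or belongs to an exponential family.

### 3.2 Details on the methods we build on

NBCB first orders the instantaneous nodes and then prunes the fully connected graph consistent with that order. We keep this design and change both tests. We find the order by removing sinks one at a time, as in Peters et al. (2013, 2014).

Condition (2) is a supersmoothness condition from deconvolution (Fan, 1991). Arguments based on entire functions of finite order go back to Cramér's decomposition theorem. Gassiat, Le Corff and Lehéricy (2022) use them for deconvolution with unknown noise. The linear recombinations in (3) resemble those of Rothenhäusler, Ernest and Bühlmann (2018) for unconfounded Gaussian models. Section 4.4 enumerates compact hypotheses in the manner of Dembo and Peres (1994).

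## 4 Hybrid algorithms under hidden confounding

### 4.1 The H-NBCB class of algorithms

**Definition 2 (Smoothness).** A real variable $A$ is *smooth given* $B$ if, for some $c,C>0$ and $\alpha>1$,

$$\big|\mathbb E[e^{\mathrm i\omega A}\mid B]\big|\le C\exp(-c|\omega|^\alpha)\quad\text{almost surely, for all }\omega\in\mathbb R.$$

It is *2-smooth given* $B$ if this holds with $\alpha=2$. A random vector is *smooth* if each coordinate is smooth given the others. It is a *Gaussian convolution* if its law is the convolution of some law with $\mathcal N(0,\sigma^2I)$, $\sigma>0$.

The algorithm has a sublinear version, H-NBCB-s, and a Gaussian version, H-NBCB-g. Both take the law of the observed process as input. Fix a time $t$ and put $s=t-2\gamma$.

**NB (ordering).** Let $\mathbb S$ be the set of nodes of slice $t$. While $\mathbb S$ is not empty:

1. Choose $W\in\mathbb S$ that is smooth given $(\mathbb S\setminus\{W\},X_{<t})$. Version g requires 2-smoothness.
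2. Place $W$ last among the nodes of $\mathbb S$, and remove it from $\mathbb S$.

Use the resulting order in every slice.

**CB (pruning).** Start from the fully connected WCG consistent with this order. Condition on a value of $X_{<s}$. List the nodes of slices $s,\dots,t$ in order as $Y_1,\dots,Y_n$. For $k=1,\dots,n$:

1. For a continuous function $g$, form the vector $(R_1,\dots,R_{k-1},\,Y_k-g(Y_{<k}))$. In version s, call $g$ *admissible* if $g$ is sublinear and this vector is smooth. In version g, call $g$ *admissible* if this vector is a Gaussian convolution.
2. Choose an admissible $g$ and set $R_k=Y_k-g(Y_{<k})$.
3. If $Y_k$ is in slice $t$, delete each edge $V\to Y_k$ for which some admissible function does not depend on $V$. Delete its time shifts as well.

The constraints used for pruning are thus smoothness constraints, which remain available when no conditional independence holds. The guarantees below hold for almost every value of $X_{<s}$ and for all choices made along the way.

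### 4.2 Sublinear mechanisms

**Theorem 1.** *Under Assumptions 1 and 2, H-NBCB-s returns the true WCG. The admissible functions at the node $X_t^j$ are exactly the functions $f_j+b$, $b\in\mathbb R$. In particular, two models that satisfy these assumptions and generate the same law have the same WCG, and the same mechanisms up to additive constants.*

The theorem also recovers the noise process up to constants, by (1). It therefore determines which noise terms are dependent, as well as the effect of any intervention on the observed nodes.

The requirement $\alpha>1$ cannot be relaxed to $\alpha\ge1$.

**Proposition 1 (Violation of Assumption 1).** *Suppose that $\alpha=1$ is allowed in (2). Then a causally sufficient model with a bounded mechanism and the edge $X_t^1\to X_t^2$ generates the same law as a confounded model with no edge.*

### 4.3 Mechanisms of arbitrary growth

Call a model *compatible* if it has the form (1) with some finite lag, satisfies Assumption 1 with Gaussian $\varepsilon$, and generates the observed law.

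**Theorem 2.** *Under Assumption 3, the following statements hold.*

1. *H-NBCB-g returns only true edges, and it returns every true edge that is not redundant.*
2. *A true edge belongs to the graph of every compatible model if and only if it is not redundant.*

*In particular, if no edge is redundant, H-NBCB-g returns the true WCG, which is then the unique minimal compatible graph.*

The conditions that this theorem places on the mechanisms are generic.

**Proposition 2.** *Take any continuous mechanisms. For each edge $e=(V\to W)$, counted up to time shift, add $\theta_e\sin(m_eV)$ to $f_W$, where the $m_e$ are distinct positive integers. For Lebesgue-almost every $\theta$, no edge is redundant, and each $f_W$ is non-affine in each of its parents.*

### 4.4 Estimation from a single trajectory

We now observe only $X_1,\dots,X_T$. Let $\mathcal F$ be a class of acyclic, continuous, sublinear mechanism vectors that is σ-compact for locally uniform convergence. One example is the class of all acyclic bounded Lipschitz mechanisms, with no known bound on the constants.

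The members of $\mathcal F$ with a given WCG $G$ form the intersection of an open and a closed subset of $\mathcal F$. They are therefore the union of an increasing sequence of compact sets $\mathcal F_M(G)$, $M\ge1$.

Consider a window of $3\gamma+1$ slices. Let $z$ denote its first $\gamma$ slices. Let $r^f$ be the vector of residuals of (1) on the remaining slices, computed with the mechanisms $f$. Enumerate all triples $(v_m,\omega_m,g_m)$, $m\ge1$, in which:

- $v_m$ is a coordinate of $r^f$;
- $\omega_m$ is rational;
- $g_m$ belongs to a fixed countable, uniformly dense set of continuous, compactly supported, $[0,1]$-valued functions of $(z,r^f_{-v_m})$.

Put $b_M(\omega)=M\exp(-|\omega|^{1+1/M}/M)$. For a law $P$ on windows, define

$$D_M(P,f)=\sum_{m\ge1}2^{-m}\Big(\big|\mathbb E_P\big[g_m\exp(\mathrm i\omega_mr^f_{v_m})\big]\big|-b_M(\omega_m)\,\mathbb E_P[g_m]\Big)_+ .$$

This quantity measures how far the residuals are from being smooth.

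Let $\hat P_T$ be the empirical law of the $T-3\gamma$ observed windows. Fix an enumeration of all pairs $(G,M)$. A pair is *accepted* if $D_M(\hat P_T,f)\le1/\log T$ for some $f\in\mathcal F_M(G)$. The estimator $\hat G_T$ is the graph of the first accepted pair among the first $T$ pairs. If none is accepted, it is the empty graph.

**Theorem 3.** *Consider the standard instance of Assumption 1, with true mechanisms $f^*\in\mathcal F$ and true WCG $G^*$. For every $L>0$ there are $C_1,C_2>0$, not depending on the hidden process $U$, such that for all $T\ge3\gamma+2$,*

$$\mathbb P\Big(\hat G_T\ne G^*\ \text{ and }\ \frac1T\sum_{t=1}^T\log(1+|X_t|)\le L\Big)\le C_1\exp\Big(-\frac{C_2T}{\log^2T}\Big).$$

*Hence, almost surely on the event that these averages stay bounded, $\hat G_T=G^*$ for all large $T$.*

No stationarity, ergodicity or mixing is assumed.

## 5 Discussion

The table compares our guarantees with the two closest ones.

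| Result | Hidden confounders | Mechanisms | Private noise | Conclusion |
|---|---|---|---|---|
| Bystrova et al. (2024) | none | identifiable class, adjacency faithful | as the class requires | exact graph |
| Li et al. (2024) | additive, Gaussian, non-temporal | sublinear | Gaussian | graph and mechanisms |
| Theorem 1 | additive, any law and memory | sublinear | (2) with $\alpha>1$ | graph and mechanisms |
| Theorem 2 | additive, any memory, exponential moment | any growth, nonlinear instantaneous edges | Gaussian | all identifiable edges |

Several limitations remain. The hidden causes enter additively and do not respond to the observed series. The ordering and pruning steps are population procedures. The estimator of Section 4.4 searches over graphs and functions, and we do not claim that it is efficient. The constant $C_1$ comes from a compactness argument and may be very large. We report no experiments.

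## 6 Conclusion

For nonlinear additive noise models, causal sufficiency can be replaced by the presence of a small amount of sufficiently smooth private noise. Sublinear mechanisms are then identified whatever the law of the confounders, and their graph can be learned from one trajectory. Under Assumption 3, redundancy is the only obstruction for mechanisms of arbitrary growth. Explicit sample sizes and efficient estimators remain open.

## Appendix A. Proofs

We use four elementary facts. The first two preserve the constants $c,C,\alpha$.

**(F1)** If $A$ is smooth given $B$, then it is smooth given any function of $B$, by the tower property. Adding a function of $B$ to $A$ preserves smoothness given $B$. In particular, subvectors of smooth vectors are smooth.

**(F2)** If $A$ is smooth given $(B,Q)$, then for almost every $q$ it is smooth given $B$ under the conditional law given $Q=q$. To see this, take regular conditional laws, apply the bound at rational $\omega$, and use continuity in $\omega$.

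**(F3)** A smooth vector has full support. Its characteristic function is bounded by $C\exp(-c\max_k|\omega_k|^\alpha)$, so it has a real-analytic density, which cannot vanish on an open set.

**(F4)** Each coordinate of a Gaussian convolution is 2-smooth given the others. Invertible affine maps preserve Gaussian convolutions, because a positive definite covariance matrix dominates a positive multiple of the identity.

### A.1 The basic lemma

**Lemma 1.** *Let $A$ and $B$ be real random variables and let $h:\mathbb R\to\mathbb R$ be continuous. Suppose that $A$ is smooth given $B$ and smooth given $B+h(A)$. Then $h$ is a polynomial. If both statements hold with $\alpha=2$, and $\mathbb E\,e^{a|B|}<\infty$ for some $a>0$, then $h$ is affine.*

*Proof.* Choose constants $c,C,\alpha$ valid for both statements, and put $\rho=\alpha/(\alpha-1)$. For $\omega\in\mathbb R$ and $\zeta\in\mathbb C$, define

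$$F_\omega(\zeta)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm iu\zeta}\;\mathbb E\,e^{\mathrm iuA+\mathrm i\omega B}\,du .$$

Define $G_\omega$ in the same way, with $B+h(A)$ in place of $B$. Both expectations have modulus at most $Ce^{-c|u|^\alpha}$. Hence $F_\omega$ and $G_\omega$ are entire. Young's inequality gives a constant $\kappa\ge1$, independent of $\omega$, such that

$$|F_\omega(\zeta)|,\ |G_\omega(\zeta)|\le\kappa\exp(\kappa|\zeta|^\rho).\tag{4}$$

By Fourier inversion, the restriction of $F_\omega$ to $\mathbb R$ is the density of the complex measure $\mathbb E[e^{\mathrm i\omega B};A\in dx]$. The corresponding statement holds for $G_\omega$. By continuity,

$$G_\omega(x)=e^{\mathrm i\omega h(x)}F_\omega(x)\qquad\text{for all }x\in\mathbb R.\tag{5}$$

Moreover $\int_{\mathbb R}F_\omega=\mathbb E\,e^{\mathrm i\omega B}$. So there is $\omega_0>0$ such that neither $F_\omega$ nor $G_\omega$ vanishes identically when $|\omega|\le\omega_0$.

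*Step 1: $h$ extends to an entire function.* For $|\omega|\le\omega_0$, let $E_\omega=G_\omega/F_\omega$, which is meromorphic on $\mathbb C$. Take an open real interval $J$ on which $F_{\omega_0}$ has no zero. On $J$, the function $\mathrm i\omega_0h$ is a continuous logarithm of $E_{\omega_0}$. Thus $h$ is analytic on $J$, and its derivative is the restriction of the meromorphic function

$$H=\frac{E_{\omega_0}'}{\mathrm i\omega_0E_{\omega_0}} .$$

By (5) and the identity theorem, $E_\omega'/E_\omega=\mathrm i\omega H$ on $\mathbb C$ whenever $|\omega|\le\omega_0$. A logarithmic derivative has only simple poles, with integer residues. If $H$ had a pole, its residue $\lambda\ne0$ would satisfy $\mathrm i\omega\lambda\in\mathbb Z$ for all $|\omega|\le\omega_0$, which is impossible. So $H$ is entire.

Let $\tilde h$ be the primitive of $H$ that agrees with $h$ on $J$. By the identity theorem, for every real $\omega$,

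$$G_\omega=e^{\mathrm i\omega\tilde h}F_\omega\quad\text{on }\mathbb C.\tag{6}$$

Let $|\omega|\le\omega_0$. Comparing (5) and (6) gives $e^{\mathrm i\omega(h-\tilde h)}=1$ on $\mathbb R$ outside the zeros of $F_\omega$, and hence on all of $\mathbb R$. Differentiating at $\omega=0$ gives $h=\tilde h$ on $\mathbb R$.

*Step 2: $h$ is a polynomial.* Fix $\omega\ne0$ with $F_\omega\not\equiv0$. Write $\langle\cdot\rangle_r$ for the mean over the circle $|\zeta|=r$, with $r\ge1$. The $O(1)$ terms below may depend on $\omega$ but not on $r$.

By Jensen's formula, $\langle\log|F_\omega|\rangle_r$ is bounded below. Together with (4), this gives

$$\big\langle\log^+(1/|F_\omega|)\big\rangle_r=\langle\log^+|F_\omega|\rangle_r-\langle\log|F_\omega|\rangle_r\le\kappa r^\rho+O(1).$$

The harmonic function $w=\operatorname{Re}(\mathrm i\omega\tilde h)$ equals $\log|G_\omega|-\log|F_\omega|$ by (6). Therefore $\langle w_+\rangle_r\le2\kappa r^\rho+O(1)$. Since $\langle w\rangle_r=w(0)$, we obtain $\langle|w|\rangle_r\le4\kappa r^\rho+O(1)$.

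Write $\tilde h(\zeta)=\sum_mh_m\zeta^m$. For $m\ge1$, the $m$-th Fourier coefficient of $w$ on the circle is $\mathrm i\omega h_mr^m/2$. Hence

$$|\omega|\,|h_m|\,r^m\le8\kappa r^\rho+O(1).\tag{7}$$

Letting $r\to\infty$ shows that $h_m=0$ for $m>\rho$.

*Step 3: the case $\alpha=2$.* Here $\rho=2$, and (7) gives $|\omega||h_2|\le8\kappa$ whenever $\mathbb E\,e^{\mathrm i\omega B}\ne0$. If $B$ has an exponential moment, its characteristic function is real-analytic, so it is nonzero at arbitrarily large $\omega$. Thus $h_2=0$. ∎

### A.2 Triangular systems

Consider a finite system

$$Y_k=\psi_k(Y_{<k})+\xi_k,\qquad k=1,\dots,n,\tag{8}$$

where the $\psi_k$ are continuous and $\xi$ is smooth. For each $k$, solving the equations gives $Y_{<k}=\Phi_k(\xi_{<k})$ for a homeomorphism $\Phi_k$ of $\mathbb R^{k-1}$. The same holds for the whole vector, so $Y$ has full support by (F3).

We distinguish two cases. In *case s*, all the $\psi_k$ are sublinear. In *case g*, $\xi$ is a Gaussian convolution and each $\xi_k$ has an exponential moment.

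**Lemma 2 (Ordering).** *Suppose that $Y_l$ is smooth given the other coordinates of $Y$, with $\alpha=2$ in case g. In case s, no $\psi_k$ depends on $y_l$. In case g, if $k$ is the first index such that $\psi_k$ depends on $y_l$, then $\psi_k$ is affine in $y_l$ for every value of its other arguments.*

*Proof.* Let $k$ be the first index such that $\psi_k$ depends on $y_l$, and put $Q=(Y_m)_{m<k,\,m\ne l}$. No earlier mechanism depends on $y_l$. Hence $Q$ generates the same σ-field as $(\xi_m)_{m<k,\,m\ne l}$. Also, $Y_l-\xi_l$ is a function of $Q$. By (F1), $Y_l$ is smooth given $(Q,\xi_k)$.

By hypothesis and (F1), $Y_l$ is also smooth given $(Q,Y_k)$, where $Y_k=\xi_k+\psi_k(Y_l,Q)$. By (F2), Lemma 1 applies conditionally on $Q=q$ for almost every $q$, with $A=Y_l$ and $B=\xi_k$. In case g, the conditional exponential moment is finite for almost every $q$. These values of $q$ are dense, because $Q$ has full support.

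In case s, $\psi_k(\cdot,q)$ is then a sublinear polynomial, and so it is constant. By continuity this holds for every $q$, which contradicts the choice of $k$. In case g, $\psi_k(\cdot,q)$ is affine for a dense set of $q$, and hence for all $q$. ∎

**Lemma 3 (Pruning).** *Let $h:\mathbb R^{k-1}\to\mathbb R$ be continuous, and put $\tilde\xi=(\xi_{<k},\,\xi_k+h(\xi_{<k}))$.*

*(a) If $h$ is sublinear, then $\tilde\xi$ is smooth if and only if $h$ is constant.*

*(b) In case g, $\tilde\xi$ is a Gaussian convolution if and only if $h$ is affine.*

*Proof.* The "if" parts follow from (F1) and (F4).

For (a), fix $l<k$ and condition on the other coordinates of $\xi_{<k}$. By (F2), $\xi_l$ is smooth given $\xi_k$ and smooth given $\xi_k+h(\xi_{<k})$. By Lemma 1 and (F3), $h$ is a polynomial on a dense set of lines parallel to the $l$-th axis. It is sublinear, so it is constant on these lines. By continuity it is constant on all lines parallel to that axis. Since $l$ is arbitrary, $h$ is constant.

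For (b), apply any orthogonal map to the first $k-1$ coordinates of $\xi_{\le k}$ and of $\tilde\xi$. Both vectors remain Gaussian convolutions. The same argument, using the second part of Lemma 1, shows that $h$ is affine on every line parallel to a rotated axis. So $h$ is affine on every line, and hence affine. ∎

### A.3 Proof of Theorem 1

Integrating out one coordinate of $\varepsilon$ in Assumption 1 gives the following property.

> **(S)** Each coordinate of $\xi_{s:t}$ is smooth given the other coordinates and $X_{<s}$.

We use nothing else about the noise. List the nodes of slices $s,\dots,t$ in any causal order. Conditionally on almost every value of $X_{<s}$, they form a system (8) in case s, by (F2). The function $\psi_k$ is the mechanism of $Y_k$ with the conditioned values substituted. For nodes in slices $t-\gamma,\dots,t$, nothing is substituted.

*Ordering.* Suppose that $\mathbb S$ contains all instantaneous parents of its members, as it does initially.

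Let $W$ have no child in $\mathbb S$. Then $(\mathbb S\setminus\{W\},X_{<t})$ generates the same σ-field as $(\xi_{\mathbb S\setminus\{W\}},\xi_{s:t-1},X_{<s})$, and $W-\xi_W$ is measurable for this σ-field. So $W$ passes the test, by (S) and (F1). In particular, some node always passes.

Conversely, suppose that $W$ passes. Apply (F2) and Lemma 2 to the subsystem formed by slices $s,\dots,t-1$ and $\mathbb S$. This shows that $W$ has no child in $\mathbb S$. Removing $W$ therefore preserves the property of $\mathbb S$, and step NB returns a causal order.

*Pruning.* Suppose by induction that $R_{<k}-\xi_{<k}$ is constant. For a continuous sublinear $g$, put $h=(\psi_k-g)\circ\Phi_k$. Then

$$Y_k-g(Y_{<k})=\xi_k+h(\xi_{<k}).\tag{9}$$

Solving (8) recursively shows that $|\Phi_k(\eta)|=O(1+|\eta|)$, so $h$ is sublinear. By Lemma 3(a), $g$ is admissible if and only if $h$ is constant. Since $\Phi_k$ is onto, this means that $g-\psi_k$ is constant. This continues the induction.

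At the node $X_t^j$ we have $\psi_k=f_j$, so exactly the false edges are deleted. Finally, two models with the same law share the same runs of the algorithm, which gives the uniqueness statement. ∎

### A.4 Proof of Proposition 1

Let the $\xi_t^j$ be independent with density $q(x)=1/(\pi\cosh x)$. Their characteristic function is $1/\cosh(\pi\omega/2)$, so (2) holds with $\alpha=1$. Put $X_t^1=\xi_t^1$ and $X_t^2=\tanh X_t^1+\xi_t^2$. The slices are independent, with density

$$p(x)=q(x_1)\,q(x_2-\tanh x_1).$$

On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh\zeta|\le1$. Hence $|(\log q)'|\le1$ and $|\tanh'|\le2$ there. Let $x,y\in\mathbb R^2$ with $|y_1|,|y_2|\le1/4$. Replacing $x$ by $x+\mathrm iy$ moves the two arguments of $q$ by at most $1/4$ and $3/4$, so both stay in the strip. Therefore $p$ is holomorphic near $x+\mathrm iy$, and

$$|\log p(x+\mathrm iy)-\log p(x)|\le1<\pi/2 .$$

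It follows that $\operatorname{Re}p(x+\mathrm iy)>0$ and $|p(x+\mathrm iy)|\le e\,p(x)$. Define

$$u(x)=\frac14\sum_{y\in\{-1/4,\,1/4\}^2}p(x+\mathrm iy).$$

The terms come in conjugate pairs, so $u$ is real. It is also positive and integrable. Since $p$ decays exponentially, we may shift contours in its Fourier transform. This gives

$$\hat u(\omega)=\cosh(\omega_1/4)\cosh(\omega_2/4)\,\hat p(\omega).$$

Thus $u$ is a probability density. Moreover, $X_t$ has the law of $U_t+\varepsilon_t$, where $U_t$ has density $u$, the variables $U_t,\varepsilon_t^1,\varepsilon_t^2$ are independent, and each $\varepsilon_t^j$ has characteristic function $1/\cosh(\omega/4)$. Independent copies over time give a model with no edge that satisfies Assumption 1 with $\alpha=1$. ∎

### A.5 Proof of Theorem 2

*Statement 1.* Conditionally on almost every past, we are in case g. The ordering argument of Section A.3 applies with $\alpha=2$. Indeed, if a node that passes the test had a child in $\mathbb S$, then Lemma 2 would give an affine instantaneous edge, contrary to Assumption 3.

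For pruning, suppose by induction that $R_{<k}$ is an invertible affine image of $\xi_{<k}$. By (9), (F4) and Lemma 3(b), the admissible functions are exactly

$$g(y)=\psi_k(y)+\sum_{l<k}a_l\big(y_l-\psi_l(y)\big)+b,\qquad a_l,b\in\mathbb R.\tag{10}$$

Any such choice continues the induction. Since $\psi_k$ is admissible, all false edges are deleted.

Suppose that a true edge $V\to W=Y_k$ is deleted, with $W$ in slice $t$. Then some function (10) does not depend on $V$. The only terms of the sum that involve $V$ are those of $V$ itself and of the children of $V$ that precede $W$. These children belong to $\mathbb K$. They lie in slices $t-\gamma,\dots,t$, so their $\psi_l$ are their full mechanisms. Dropping the terms that do not involve $V$ gives (3). So the edge is redundant.

*Statement 2, "if".* Take a compatible model, and increase $\gamma$ if necessary to cover its lag. This does not affect Definition 1.

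Any causal order of the compatible model is a possible outcome of step NB, because the proof that sinks pass the test uses only (S). With this order, its mechanisms are admissible choices in step CB. This run deletes every edge absent from the compatible model. By Statement 1, the same run keeps every true edge that is not redundant. So these edges belong to the compatible model.

*Statement 2, "only if".* Suppose that (3) holds. At every time, replace the mechanism of the series of $W$ by the corresponding shift of

$$f'_W=f_W-a(V-f_V)+\sum_{K\in\mathbb K}a_K(K-f_K).$$

This function does not depend on $V$ and has lag at most $2\gamma$. Its arguments differ from $W$, and they are neither later than $W$ nor descendants of $W$. Choose a causal order of each slice in which the node of this series comes after all its other non-descendants. Both models are triangular in this order, so the new graph is acyclic.

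The same process $X$ satisfies the new equations, with noise

$$\xi'_W=\xi_W+a\,\xi_V-\sum_{K\in\mathbb K}a_K\xi_K .$$

On any interval of time, $\xi'_{s:t}$ equals $\Lambda\xi_{s:t}$ plus a function of $X_{<s}$, where $\Lambda$ is a unit triangular matrix. The vector $\Lambda\varepsilon$ is a nondegenerate Gaussian vector independent of $(U,X_{<s})$. On an extended space, it splits into a $\mathcal N(0,\sigma^2I)$ vector and an independent remainder, jointly independent of $(U,X_{<s})$. Absorbing the remainder into the hidden term gives Assumption 1 with Gaussian private noise. The new model is compatible and omits $V\to W$. ∎

### A.6 Proof of Proposition 2

Fix a node $V$, and set all other variables to zero. Distinct children $K$ of $V$ correspond to distinct edges $e$ up to time shift. As functions of the value $v$ of $V$, their perturbed mechanisms are $f_K(v)+\theta_e\sin(m_ev)$.

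The functions $1$, $v$ and $\sin(m_ev)$ are linearly independent. Choose as many points as functions, so that their evaluation matrix is invertible. Now evaluate $1$, $v$ and the perturbed mechanisms at these points. The determinant is a polynomial in $\theta$, and the coefficient of $\prod_e\theta_e$ is nonzero. Hence, for almost every $\theta$, these functions are linearly independent.

This excludes (3), and it excludes affinity in $V$, for every edge out of $V$. Up to time shift there are only $d$ nodes $V$, so the claim follows. ∎

### A.7 Proof of Theorem 3

Choose $M^*$ such that $f^*\in\mathcal F_{M^*}(G^*)$ and the bound in (2) is at most $b_{M^*}(\omega)$ for all $\omega$. Every sufficiently large $M^*$ has these properties. Put $\tau=1/\log T$. It suffices to treat large $T$, since $C_1$ can be increased.

*Step 1: zeros of $D$.* Suppose that $D_M(P,f)=0$. By density,

$$\big|\mathbb E_P[g\,e^{\mathrm i\omega r_v^f}]\big|\le b_M(\omega)\,\mathbb E_P[g]$$

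for all $v$, all $\omega$, and all nonnegative, continuous, compactly supported functions $g$ of $(z,r^f_{-v})$. Hence $|\mathbb E_P[e^{\mathrm i\omega r^f_v}\mid z,r^f_{-v}]|\le b_M(\omega)$ almost surely. This is property (S), with $z$ in place of $X_{<s}$.

The proof of Theorem 1 uses only (S) and sublinearity. Consequently, if $f,f'\in\mathcal F$ and $D_M(P,f)=D_{M'}(P,f')=0$, then $f$ and $f'$ have the same WCG.

*Step 2: separation.* Suppose that $T\ge6\gamma$ and $T^{-1}\sum_t\log(1+|X_t|)\le L$. Then $\hat P_T$ belongs to the weakly compact set

$$\mathcal K=\Big\{P:\int\log(1+|x|)\,dP(x)\le2(3\gamma+1)L\Big\}.$$

Each term of $D_M(P,f)$ is jointly continuous in $(P,f)$. Indeed, its integrands are bounded and continuous, and they converge locally uniformly when $f$ does. The series converges uniformly, so $D_M$ is jointly continuous.

Let $(G,M)$ precede $(G^*,M^*)$ in the enumeration, with $G\ne G^*$. By Step 1, the continuous function $D_{M^*}(P,f^*)+D_M(P,f)$ is positive on the compact set $\mathcal K\times\mathcal F_M(G)$. There are finitely many such pairs, so these functions have a common lower bound $\delta>0$. This bound does not depend on $U$.

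Take $T$ larger than the index of $(G^*,M^*)$, and large enough that $2\tau<\delta$. If $\hat P_T\in\mathcal K$ and $D_{M^*}(\hat P_T,f^*)\le\tau$, then $(G^*,M^*)$ is accepted and no earlier pair with a wrong graph is accepted. Thus $\hat G_T=G^*$.

*Step 3: concentration.* Let $\mathcal H_s=\sigma(U,X_{<s})$, where $U$ is the entire hidden process. Fix a triple $(v,\omega,g)$. For the window whose residuals occupy slices $s,\dots,s+2\gamma$, let $\Gamma_s$ and $\Delta_s$ be the values of $g$ and of $g\exp(\mathrm i\omega r_v^{f^*})$.

Both variables are bounded by one and are $\mathcal H_{s+2\gamma+1}$-measurable. Given $\mathcal H_s$, the private noise of the node $v$ is independent of the arguments of $g$. Integrating it out gives

$$\big|\mathbb E[\Delta_s\mid\mathcal H_s]\big|\le b_{M^*}(\omega)\,\mathbb E[\Gamma_s\mid\mathcal H_s].$$

With $N=T-3\gamma$, the positive part associated with this triple in $D_{M^*}(\hat P_T,f^*)$ is therefore at most

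$$\Big|\frac1N\sum_s\big(\Delta_s-\mathbb E[\Delta_s\mid\mathcal H_s]\big)\Big|+M^*\Big|\frac1N\sum_s\big(\Gamma_s-\mathbb E[\Gamma_s\mid\mathcal H_s]\big)\Big|.\tag{11}$$

Split each sum according to the residue of $s$ modulo $2\gamma+1$, and into real and imaginary parts. Each piece is a martingale with increments bounded by two. By the Azuma–Hoeffding inequality, (11) exceeds $\tau/2$ with probability at most $C'\exp(-c'T\tau^2)$. The constants $C',c'>0$ depend only on $\gamma$ and $M^*$.

The triples with index above $\lceil\log_2(2/\tau)\rceil$ contribute at most $\tau/2$ to $D_{M^*}$. A union bound over the remaining triples gives

$$\mathbb P\big(D_{M^*}(\hat P_T,f^*)>\tau\big)\le C_1\exp(-C_2T/\log^2T).$$

Together with Step 2, this proves the stated inequality. The bound is summable in $T$. Applying the Borel–Cantelli lemma for each integer $L$ gives the almost sure statement. ∎
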